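# A Short Proof that Overparameterisation Removes Poor Local Minima of Weighted MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarajah, Knoblauch and Sharrock (2026) proved that, for the one-dimensional Gaussian kernel and enough weighted particles, all local minima of the maximum mean discrepancy (MMD) are accurate and all inaccurate stationary points are unstable. We give a short proof of their theorems, based on two classical consequences of Rolle's theorem. The new step is a counting argument for probability weights: a spurious stationary point with $n$ distinct locations in the convex hull of the target's support has at most $5n+4$ distinct locations altogether. This removes the need for any quantitative estimate of the Lagrange multiplier. It also lowers the particle threshold for accuracy $\varepsilon$ from $O(\varepsilon^{-4}\log(1/\varepsilon))$ to $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. For finitely supported targets, we exclude all spurious local minima beyond an explicit threshold that does not depend on the target weights.

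## 1 Introduction

Many numerical methods replace a probability measure $P^*$ by a weighted point set $P=\sum_{i=1}^N w_i\delta_{x_i}$. The points and weights are often chosen to minimise the MMD between $P$ and $P^*$ (Gretton et al., 2012). In the *simplex* variant of this problem, the weights form a probability vector. In the *relaxed* variant, they are arbitrary real numbers, chosen optimally for the current locations. Both objectives are nonconvex in the locations.

Logarajah, Knoblauch and Sharrock (2026), henceforth LKS, showed that for the Gaussian kernel on the line, poor local minima disappear once $N$ is large. Their main and hardest result concerns the simplex variant. There the mass constraint produces a Lagrange multiplier $c$, and the particles need not stay in the convex hull of the target's support. LKS bound $c$ from below using a Fourier splitting and a seven-region $L^1$ estimate. They then count particles using a packing argument and Jensen's formula. Finitely supported targets need, in addition, a matrix perturbation bound and a Jackson-type kernel.

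This suggests the following question:

> *Is the sign of the multiplier alone enough to control the simplex landscape?*

We show that it is, and we prove all four landscape theorems of LKS (their Theorems 4–7) by one short argument. Table 1 compares the thresholds.

**Table 1.** Particle thresholds. Here $D$ bounds the diameter of the target's support, and $\tau$ is the least distance between target atoms. ETP stands for extended totally positive. The kernel is Gaussian in the last three rows, and $D\ge1$ in the last row.

| Setting | LKS | This paper |
|---|---|---|
| Relaxed, $K$ atoms, ETP kernel (Theorem 4) | $N\ge K$ | $N\ge K$ |
| Relaxed, compact support (Theorem 6) | $O_D\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ | the same order |
| Simplex, compact support (Theorem 7) | $O_D(\varepsilon^{-4}\log(1/\varepsilon))$ | $O_D\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ |
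| Simplex, $K$ atoms (Theorem 8) | depends on target locations and weights | $O(D^2+K\log(K+K/\tau))$ |

Our contributions are as follows.

1. We bound the number of locations outside the convex hull by the number inside it (Prop. 10). Hermite's remainder formula bounds the number inside (Prop. 5). These two steps replace the Fourier, $L^1$, packing and complex-analytic estimates.
2. We derive the exact result for finitely supported targets from the same remainder formula, using one explicit test function per atom.
3. We obtain both the maximum principle and the sign of $c$ from the positivity of a single interpolation residual (Prop. 1). Only zeros of *finite* kernel combinations need to be counted.

## 2 Related work

The closest work is LKS. The landscape statements are theirs, as is the overall plan of proving a maximum principle, forcing two particles to collide, and splitting the collision. We also keep their representation of a constant as the embedding of Lebesgue measure, their test function for the sign of $c$, their collision perturbations, and their zero count in Theorem 4. Everything we use from their paper is proved below.

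Balanov and Bendory (2026) use zero counting and splitting to analyse the likelihood of univariate Gaussian mixtures. In that problem the multiplier of the mass constraint always equals one, so the difficulty addressed here does not arise.

Several of our tools come from quadrature. Locally optimal kernel rules with unconstrained weights integrate kernel Hermite interpolants exactly, as Gaussian rules do for polynomials. This goes back to Larkin (1970) and is reviewed by Karvonen, Kanagawa and Särkkä (2019). Our proof of Theorem 6 adapts the textbook arguments for the node locations and the error of a Gaussian rule. Karvonen, Oates and Girolami (2021) use the Gaussian error formula to analyse specific rules for the Gaussian kernel.

Finally, interpolants bounded above by one are the certificates of super-resolution (Schiebinger, Robeva and Recht, 2018). Testing against squared polynomials that vanish at atoms is standard in moment comparison (e.g., Wu and Yang, 2020). To our knowledge, Prop. 10 and the resulting simplex thresholds are new.

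## 3 Problem setup

Unless stated otherwise, $k(x,y)=e^{-(x-y)^2}$ on $\mathbb R$. Other bandwidths follow by rescaling. Let $\mathcal H$ be the reproducing kernel Hilbert space, and write $k_y=k(\cdot,y)$, $k_y'=\partial_yk_y$ and $\mu_Q(x)=\int k(x,y)\,dQ(y)$. The target $P^*$ is a compactly supported probability measure. The convex hull of its support is $[a,b]$, and $D>0$ satisfies $b-a\le D$.

Put $\rho=P-P^*$. The *witness* $\Delta=\mu_\rho$ satisfies $\langle f,\Delta\rangle=\int f\,d\rho$ for $f\in\mathcal H$. The objective and its derivatives are

$$
F(\mathbf w,\boldsymbol x)=\operatorname{MMD}^2(P,P^*)=\|\Delta\|^2,\qquad \partial_{w_i}F=2\Delta(x_i),\qquad \partial_{x_i}F=2w_i\Delta'(x_i).
$$

The simplex variant minimises $F$ over probability vectors $\mathbf w$ and $\boldsymbol x\in\mathbb R^N$. A configuration is *stationary* if, for some $c\in\mathbb R$ and all $i$,

$$
\Delta(x_i)\ge c,\qquad w_i(\Delta(x_i)-c)=0,\qquad w_i\Delta'(x_i)=0. \tag{1}
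$$

The relaxed variant minimises $\bar F(\boldsymbol x)=\min_{\mathbf w\in\mathbb R^N}F(\mathbf w,\boldsymbol x)$. Here stationarity means $\Delta(x_i)=w_i\Delta'(x_i)=0$ for all $i$ and an optimal $\mathbf w$, so (1) holds with $c=0$. Local minima are stationary in both variants. In the relaxed one, this is because a local minimum of $\bar F$, with optimal weights, is an unconstrained local minimum of $F$. A stationary point is *spurious* if $F>0$.

The *unweighted particle gradient flow* is $\dot x_i=-\Delta'(x_i)$. Relaxed weights are re-optimised along the flow. Simplex weights are held fixed, although our proofs are unchanged if they evolve continuously as part of the configuration. Following LKS, a stationary point is *unstable* if some fixed neighbourhood of it is left by trajectories started from arbitrarily small perturbations of the locations.

At a stationary point, we call the distinct locations of nonzero total weight *nodes* and denote them by $\theta_1,\dots,\theta_A$. We write $n$ for the number of nodes in $[a,b]$, and set $h=c-\Delta$. Then

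$$
h(\theta_j)=h'(\theta_j)=0\quad(1\le j\le A),\qquad \int h\,dP^*=\|\Delta\|^2. \tag{2}
$$

The first part follows from (1). For the second, $\int h\,dP=0$, while $\int h\,d\rho=-\|\Delta\|^2$ because either $c=0$ or $\rho(\mathbb R)=0$.

Our main tool is the following classical fact, recalled in App. A. Zeros are always counted with multiplicity.

> **(Z)** Let $s_j$ be distinct reals, and let $p_j$ be real polynomials, not all zero, with $\deg p_j<m_j$. Then the finite sum $\sum_jp_j(x)e^{s_jx}$ has at most $\sum_jm_j-1$ real zeros.

A smooth reproducing kernel is *ETP* if, for distinct $y_j$, every nontrivial combination of the functions $\partial_y^lk_y|_{y=y_j}$, $0\le l<m_j$, has at most $\sum_jm_j-1$ real zeros. In particular, these functions are linearly independent. The Gaussian kernel is ETP by (Z), since $e^{x^2}\partial_y^lk_y(x)$ is $e^{2xy}$ times a polynomial of degree $l$ in $x$.

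## 4 Relaxed variant

We begin with the relaxed problem, where $c=0$. The propositions of this section are stated so that they also apply to the simplex variant. With relaxed weights, Props. 1–3 hold for any ETP kernel, with the same proofs.

### 4.1 Structural properties of stationary points

Let $V=\operatorname{span}\{k_{\theta_j},k'_{\theta_j}:j\le A\}$. These $2A$ functions have an invertible Gram matrix. Hence every differentiable $f$ has a unique interpolant $\Pi f\in V$ with the same values and first derivatives at the nodes. On $\mathcal H$, the map $\Pi$ is the orthogonal projection onto $V$.

**Proposition 1.** *Let $R_y=k_y-\Pi k_y$. If $y$ is a node, then $R_y=0$. Otherwise, $R_y>0$ away from the nodes and $R_y''>0$ at each node.*

*Proof.* If $y$ is a node, then $k_y\in V$. Otherwise, $R_y$ is a nontrivial combination of $2A+1$ functions, so it has at most $2A$ zeros. Its zeros are therefore the nodes, each exactly double, and it never changes sign. The sign is positive because $R_y(y)=\langle R_y,k_y\rangle=\|R_y\|^2>0$. ∎

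Integrating over $y$ gives the maximum principle. Let $\lambda$ be Lebesgue measure divided by $\sqrt\pi$, so that $\mu_\lambda=1$ for the Gaussian kernel. If $\nu$ is a linear combination of $P^*$ and $\lambda$, then

$$
\mu_\nu-\Pi\mu_\nu=\int R_y\,d\nu(y) \tag{3}
$$

pointwise, because $\Pi f$ is linear in finitely many values of $f$ and $f'$. Compact support of $P^*$ and Gaussian decay in $y$ justify differentiating under these integrals any number of times.

**Proposition 2.** *At a spurious stationary point with $c\ge0$, we have $\Delta<c$ away from the nodes and $\Delta''<0$ at each node. Every particle lies at a node.*

*Proof.* Write $h=\mu_\nu-\mu_P$ with $\nu=P^*+c\lambda\ge0$. Since $\Pi h=0$ and $\mu_P\in V$, identity (3) gives

$$
h=h-\Pi h=\int R_y\,d\nu(y).
$$

By (2), $h\not\equiv0$, so $\nu$ has positive mass away from the nodes. Prop. 1 now gives both inequalities. The last claim follows because $\Delta(x_i)\ge c$. ∎

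If $A<N$, two particles must therefore share a node. The negative curvature of $\Delta$ there drives them apart.

**Proposition 3.** *A spurious stationary point with $c\ge0$ and $A<N$ is not a local minimum, and it is unstable.*

*Proof sketch.* A suitable separation of the two particles lowers the objective. Under the flow, their distance $r$ satisfies $\dot r\ge\gamma r$ near the stationary point, for some $\gamma>0$. The full proof is in App. B.1. ∎

Each landscape theorem thus reduces to an upper bound on $A$.

### 4.2 Well-specified targets

The problem is *well specified* when $P^*$ has finitely many atoms. With relaxed weights, the bound on $A$ is then immediate.

**Theorem 4.** *Let $k$ be ETP, let $P^*$ be supported on $K$ points, and let $N\ge K$. Then every local minimum of $\bar F$ has value zero, and all spurious stationary points are unstable.*

*Proof.* At a spurious stationary point, $\Delta$ is a nontrivial combination of at most $A+K$ kernel sections, and it has at least $2A$ zeros. Hence $2A\le A+K-1$, so $A<K\le N$. Apply Prop. 3. ∎

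### 4.3 Arbitrary compactly supported targets

For a general target, many double zeros in $[a,b]$ force $h$ to be small there. Let $d(y)$ be the distance from $y$ to the nearest node, and define

$$
\eta_m=\Big(\frac{2eD^2}{m}\Big)^m,\qquad n_\varepsilon(D)=\max\big(\{0\}\cup\{m\ge1:\eta_m\ge\varepsilon\}\big).
$$

Taking logarithms shows that $n_\varepsilon(D)\le\max\{2e^2D^2,\log(1/\varepsilon)\}$, and that $n_\varepsilon(D)\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$ with $D$ fixed.

**Proposition 5.** *In either variant, a spurious stationary point with $n\ge1$ satisfies*

$$
\|\Delta\|\le\eta_n\int\frac{d(y)^2}{D^2}\,dP^*(y)\le\eta_n. \tag{4}
$$

*In particular, every stationary point with $\|\Delta\|\ge\varepsilon$ has $n\le n_\varepsilon(D)$.*

*Proof.* Fix $y\in[a,b]$, and let $z_1,\dots,z_n$ be the $n$ nodes nearest to $y$. All lie within distance $D$ of $y$. Hermite's remainder formula (9) and the derivative bound (7) give, for some $\xi$,

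$$
h(y)=-\frac{\Delta^{(2n)}(\xi)}{(2n)!}\prod_{j=1}^n(y-z_j)^2\le\frac{4^n\|\Delta\|}{\sqrt{(2n)!}}\,D^{2n-2}d(y)^2\le\eta_n\|\Delta\|\frac{d(y)^2}{D^2}.
$$

The last step uses $(2n)!\ge(2n/e)^{2n}$. Integrate against $P^*$, use (2), and divide by $\|\Delta\|$. ∎

**Theorem 6.** *Let $D,\varepsilon>0$ and $N>n_\varepsilon(D)$. For any target whose support has diameter at most $D$, all local minima of $\bar F$ have $\operatorname{MMD}<\varepsilon$, and all stationary points with $\operatorname{MMD}\ge\varepsilon$ are unstable.*

*Proof.* By Props. 3 and 5, it suffices to show that $A=n$ at a spurious stationary point. Suppose that the largest node $\theta$ exceeds $b$. Choose a nonzero $f\in V$ with a zero at $\theta$ and a double zero at every other node. These $2A-1$ zeros are all that $f$ can have, so $f$ has one strict sign on $[a,b]$ away from the nodes.

Since $c=0$, we have $\Delta\perp V$, and hence $\int f\,dP^*=\int f\,dP=0$. Thus $P^*$ is concentrated on the nodes, and (2) gives $\Delta=0$, a contradiction. By reflection, no node lies to the left of $a$ either. ∎

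## 5 Simplex variant

We now take $\mathbf w$ to be a probability vector. The main results are the following.

**Theorem 7.** *Let $D,\varepsilon>0$ and*

$$
N>5n_\varepsilon(D)+4.
$$

*For any target whose support has diameter at most $D$, all local minima of the simplex problem have $\operatorname{MMD}<\varepsilon$, and all stationary points with $\operatorname{MMD}\ge\varepsilon$ are unstable.*

**Theorem 8.** *Let $P^*$ be supported on $K$ points whose pairwise distances lie between $\tau>0$ and $D$, where $D\ge1$. Put*

$$
C=2K(1+1/\tau)^{2K-2}\sqrt{(2K)!}.
$$

*If $N>5n_{1/C}(D)+4$, then every local minimum of the simplex problem has $P=P^*$, and all spurious stationary points are unstable.*

To reuse Section 4, we need to know that $c\ge0$, and we need to count the nodes outside $[a,b]$.

### 5.1 Structural properties of stationary points

**Proposition 9.** *Every stationary point of the simplex problem has $c\ge0$.*

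*Proof.* Let $H=\Pi1$, which is nonzero because it equals one at the nodes. Prop. 1 and (3) with $\nu=\lambda$ give $H\le1$. By (2), $\Pi\Delta=cH$. Therefore

$$
c\|H\|^2=\langle H,\Delta\rangle=1-\int H\,dP^*\ge0. \qquad∎
$$

The next result is the key step. It uses nothing about $c$ except its sign.

**Proposition 10.** *A stationary point of the simplex problem has at most $2n+2$ nodes on each side of $[a,b]$. Hence $A\le5n+4$.*

*Proof sketch.* Translate so that $b=0$, and let $\theta$ be the largest node. From $2n+3$ positive nodes $z_j$, we can build a function $f(y)=(\theta-y)\sum_j\alpha_je^{2z_jy-y^2}$ that is nonnegative at all nodes, positive at some node, and nonpositive on $[a,b]$. Thus $\int f\,d\rho>0$. Stationarity expresses this integral as $c$ times a series, and Rolle's theorem shows that no term of the series is positive. The full proof is in App. B.2. ∎

### 5.2 Arbitrary compactly supported targets

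*Proof of Theorem 7.* At a stationary point with $\operatorname{MMD}\ge\varepsilon$, Props. 5 and 10 give $A\le5n_\varepsilon(D)+4<N$. By Props. 9 and 3, the point is unstable and is not a local minimum. ∎

The threshold has the order of the number of particles needed to reach accuracy $\varepsilon$ at all when the target is uniform (App. C).

### 5.3 Well-specified targets

For an atomic target, the integral in (4) is itself at most a constant times the MMD. The MMD then cancels from the inequality.

*Proof of Theorem 8.* Write $P^*=\sum_{i=1}^Kw_i^*\delta_{y_i}$, and consider a spurious stationary point with $n\ge1$. For each $i$, define

$$
f_i(y_i+t)=\frac{d(y_i)^2-t^2}{D^2}\prod_{l\ne i}\Big(1-\frac{t}{y_l-y_i}\Big)^2e^{-t^2}.
$$

This function is nonpositive at every node, and it vanishes at every target atom other than $y_i$. Hence

$$
w_i^*\frac{d(y_i)^2}{D^2}\le-\int f_i\,d\rho\le\|f_i\|\,\|\Delta\|.
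$$

The polynomial factor in $f_i$ has degree $2K$. Since $d(y_i)\le D$ and $D\ge1$, the absolute values of its coefficients sum to at most $2(1+1/\tau)^{2K-2}$. Thus $\|f_i\|\le C/K$ by (8).

Summing over $i$ and applying (4) gives $\|\Delta\|\le\eta_nC\|\Delta\|$. So $n\le n_{1/C}(D)$, and this also holds if $n=0$. Prop. 10 gives $A<N$, and Props. 9 and 3 apply. Finally, $F=0$ implies $P=P^*$, because distinct kernel sections are linearly independent. ∎

## 6 Conclusion

**Summary.** Three facts explain the one-dimensional landscape. Every particle of a spurious stationary point sits at a nondegenerate maximum of the witness. A poor stationary point has few nodes inside the convex hull of the target's support. Few nodes inside implies few nodes outside. Surplus particles must therefore collide, and collisions are unstable. In the resulting threshold, the simplex constraint costs only a constant factor.

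**Limitations and future work.** We have not tried to optimise the constants in Prop. 10, and we do not know whether the number of outside nodes is bounded by an absolute constant. The proof of that proposition uses the form of the Gaussian kernel, and all our zero counts are one-dimensional. Like those of LKS, our theorems concern stationary points at finite locations, so they do not by themselves give convergence of a flow.

# Supplementary Materials

## A Background and preliminaries

### A.1 Kernel basics

For a smooth kernel, the map $y\mapsto k_y$ is smooth into $\mathcal H$, and

$$
f^{(m)}(y)=\langle f,\partial_y^mk_y\rangle\qquad(f\in\mathcal H) \tag{5}
$$

(Steinwart and Christmann, 2008, Section 4.3). Convergence in $\mathcal H$ therefore implies locally uniform convergence of every derivative. For the Gaussian kernel, the Taylor series of $e^{-t^2}$ gives

$$
\|\partial_y^mk_y\|^2=\partial_1^m\partial_2^mk(y,y)=\frac{(2m)!}{m!}\le4^mm!. \tag{6}
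$$

By (5), (6) and the Cauchy–Schwarz inequality,

$$
\frac{|f^{(m)}(y)|}{m!}\le\frac{2^m\|f\|}{\sqrt{m!}}. \tag{7}
$$

The functions $\sqrt{2^j/j!}\,x^je^{-x^2}$, $j\ge0$, form an orthonormal basis of $\mathcal H$ (see Karvonen, Oates and Girolami, 2021, Section 1.2), and translations preserve the norm. Hence, for $q(t)=\sum_{j\le m}q_jt^j$,

$$
\|q(\cdot-y)\,k_y\|\le\sqrt{m!}\,\sum_j|q_j|. \tag{8}
$$

The coefficient sum $\sum_j|q_j|$ is submultiplicative in $q$.

### A.2 Two consequences of Rolle's theorem

Fact (Z) is in Pólya and Szegő (1976, Part V), and follows by induction on $\sum_jm_j$. Multiply the sum by $e^{-s_1x}$. If the result is a nonzero constant, there are no zeros. Otherwise, differentiate. This lowers $m_1$ by one, keeps the other $m_j$, and loses at most one zero.

Hermite's remainder formula states that if a smooth function $h$ and its derivative vanish at distinct points $z_1,\dots,z_n$, then for every $y$ there is a $\xi$ with

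$$
h(y)=\frac{h^{(2n)}(\xi)}{(2n)!}\prod_{j=1}^n(y-z_j)^2. \tag{9}
$$

This is trivial if $y$ is one of the $z_j$. Otherwise, $x\mapsto h(x)-h(y)\prod_j\big(\frac{x-z_j}{y-z_j}\big)^2$ has at least $2n+1$ zeros, so its $2n$-th derivative vanishes somewhere.

## B Proofs

### B.1 Relaxed variant

*Proof of Proposition 3.* We treat both variants together. By Prop. 2 and $A<N$, we may label the particles and nodes so that $x_1=x_2=\theta_1$ and $w_1\ne0$.

*The point is not a local minimum.* In the relaxed variant, transfer the weight of particle 2 to particle 1. Move particle 2 to an arbitrarily close point $y$ that is not a node, and give it weight $s>0$. Then $F$ changes by $2s\Delta(y)+s^2k(y,y)$. This is negative for small $s$, since $\Delta(y)<0$. Hence $\bar F$ decreases.

In the simplex variant, a small transfer of weight from particle 1 to particle 2 leaves $F$ unchanged, and so would preserve local minimality. We may thus assume $w_1,w_2>0$. Move the two particles to $\theta_1+w_2t$ and $\theta_1-w_1t$, and put $\kappa=w_1w_2(w_1+w_2)$. The witness changes by $\frac12\kappa t^2k''_{\theta_1}+O(t^3)$ in $\mathcal H$. So $F$ changes by $\kappa\Delta''(\theta_1)t^2+O(t^3)$, which is negative for small $t\ne0$.

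*The point is unstable.* Displace particle 2 slightly to the right. Particles that start together obey the same equation and stay together. The trajectory is therefore described by $z=(z_0,\dots,z_A)$, where $z_0=x_2$ and, for $j\ge1$, $z_j$ is the common position of the other particles that started at $\theta_j$. Let $\Delta_z$ be the witness at $z$. We claim that

$$
\Delta_z\to\Delta\ \text{ in }\mathcal H\qquad\text{as }z\to z^\circ=(\theta_1,\theta_1,\theta_2,\dots,\theta_A)\text{ with }z_0>z_1.
$$

For simplex weights this is clear. For relaxed weights, $\Delta_z+\mu_{P^*}$ is the orthogonal projection of $\mu_{P^*}$ onto the span of

$$
\frac{k_{z_0}-k_{z_1}}{z_0-z_1},\quad k_{z_1},\ \dots,\ k_{z_A}.
$$

These vectors converge to the linearly independent vectors $k'_{\theta_1},k_{\theta_1},\dots,k_{\theta_A}$, so the projections converge. The limiting span contains $\mu_P$ and is orthogonal to $\Delta$ by (2). The limiting projection of $\mu_{P^*}$ is therefore $\mu_P$, which proves the claim.

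Since $\Delta''(\theta_1)<0$, there are $\gamma>0$ and a small bounded neighbourhood $U$ of $z^\circ$ such that $\Delta_z''\le-\gamma$ on $[z_1,z_0]$ whenever $z\in U$ and $z_0>z_1$. The vector field is smooth at such $z$. While the trajectory remains in $U$, the gap $r=z_0-z_1$ satisfies

$$
\dot r=-\int_{z_1}^{z_0}\Delta_z''(x)\,dx\ge\gamma r.
$$

The trajectory therefore leaves $U$, however small the initial displacement. ∎

### B.2 Simplex variant

*Proof of Proposition 10.* By reflection and translation, it suffices to count the nodes to the right of $b$, with $b=0$. Put $m=2n+2$. Suppose that there are nodes $0<z_0<\dots<z_m=\theta$, where $\theta$ is the largest node.

*A test function with positive integral.* The polynomial

$$
p(y)=y(y-a)\prod_{\theta_j\in[a,0]}(y-\theta_j)^2
$$

has $m$ roots, all in $[a,0]$. By counting dimensions, there is a nonzero $g(y)=\sum_{j=0}^m\alpha_je^{2z_jy}$ that vanishes at these roots, with their multiplicities. By (Z), $g$ has no further zeros. After changing its sign if necessary, $g$ has the same sign as $p$ everywhere.

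The function $f(y)=(\theta-y)g(y)e^{-y^2}$ is then nonpositive on $[a,0]$, nonnegative at every node, and positive at $z_0$. Since the nodes carry positive weights,

$$
\int f\,d\rho>0. \tag{10}
$$

*Evaluation by stationarity.* At every node $z$,

$$
\int(\theta-y)k(z,y)\,d\rho(y)=(\theta-z)\Delta(z)-\tfrac12\Delta'(z)=c(\theta-z).
$$

Define

$$
u(y)=\sum_{j=0}^{m-1}\alpha_j(\theta-z_j)e^{2z_jy}=-\tfrac12e^{2\theta y}\big(e^{-2\theta y}g(y)\big)'.
$$

Using $e^{2zy-y^2}=e^{z^2}k(z,y)$, and then the power series of $e^{z^2}$, we obtain

$$
\int f\,d\rho=c\sum_{j=0}^{m-1}\alpha_j(\theta-z_j)e^{z_j^2}=c\sum_{l\ge0}\frac{u^{(2l)}(0)}{4^l\,l!}. \tag{11}
$$

*The sign of the series.* We show by induction that, for every $l\ge0$, the function $u^{(l)}$ has $m-1$ zeros in $(-\infty,0]$ and is negative on $(0,\infty)$. Each $u^{(l)}$ is a combination of $m$ exponentials. By (Z), it therefore suffices to find these zeros and one point of $(0,\infty)$ where $u^{(l)}<0$.

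For $l=0$, the function $e^{-2\theta y}g(y)$ has $m$ zeros in $(-\infty,0]$, so $u$ has $m-1$ zeros there by Rolle's theorem. The same function vanishes at $0$ and is positive on $(0,\infty)$, so $u$ is negative somewhere on $(0,\infty)$.

Now assume the claim for $l$. All the exponents $2z_j$ are positive, which has two consequences. First, $u^{(l)}$ tends to zero at $-\infty$. Rolle's theorem thus gives $u^{(l+1)}$ one zero strictly to the left of the zeros of $u^{(l)}$, in addition to $m-2$ zeros in their convex hull. Second, differentiation preserves the sign of the coefficient of the dominant exponential, so $u^{(l+1)}(y)<0$ for large $y$. This completes the induction.

By continuity, $u^{(l)}(0)\le0$ for every $l$. Since $c\ge0$ by Prop. 9, equation (11) gives $\int f\,d\rho\le0$, contradicting (10). ∎

## C A lower bound on the number of particles

We use the standard device of a test function that vanishes at all particles. Let $P^*$ be uniform on $[0,D]$, and let $P$ have locations $x_1,\dots,x_N$ and arbitrary real weights, with $N\ge2$. Set

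$$
f(x)=e^{-x^2}\prod_{i=1}^N\Big(\frac{x-x_i}{1+|x_i|}\Big)^2.
$$

Then $\int f\,dP=0$, and $\|f\|\le\sqrt{(2N)!}$ by (8).

Put $s=D/(4N)$. On a subset of $[0,D]$ of $P^*$-mass at least $1/2$, we have $|x-x_i|\ge s$ for all $i$. Also, $1+|x_i|\le1+D+|x-x_i|$ on $[0,D]$. Hence

$$
\operatorname{MMD}(P,P^*)\ge\frac{\int f\,dP^*}{\|f\|}\ge\frac{e^{-D^2}}{2\sqrt{(2N)!}}\Big(\frac{s}{1+D+s}\Big)^{2N}=e^{-O_D(N\log N)}.
$$

Any configuration with $\operatorname{MMD}<\varepsilon$ therefore has $N=\Omega_D\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ as $\varepsilon\to0$. This is the order of the thresholds in Theorems 6 and 7.
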